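# How Much State Does a Transformer Need to Solve Least Squares Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work finds that Transformers struggle to multiply precisely, and that iterating a learned gradient update leaves them far from the least squares solution. However, the accuracy of an iteration depends on its fixed point, which can be exact even when no single step is. We ask when a softmax Transformer has an exact, stable fixed point, and how many scratch numbers it must carry between steps. For Transformers without normalization, of any depth and width, we answer this for every algebraic problem: $k$ scratch numbers suffice exactly when the problem is defined by equations that become quadratic once $k$ auxiliary variables are fixed. For least squares with $D$ features and $N\ge 2D+2$ examples, the minimum is exactly $D$. A three-layer model attains it and converges from every initialization. If the scratch numbers must converge to algebraic functions of the data, as residuals and matrix factors do, the minimum is instead $\Theta(\min\{N,D^2\})$.

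## 1. Introduction

Scientific computing needs solvers whose error keeps falling as they run. The paper *Can Transformers Solve Least Squares to High Precision?* (Anonymous, 2024) shows that trained Transformers lack this property and identifies multiplication as a bottleneck. Its Section 5.1.2 trains a model to predict one gradient step, then iterates the model to a fixed point. Gated convolutions (BaseConv) can express this step exactly. For softmax attention, Liu et al. (2025a) prove that a single head cannot multiply exactly.

These results concern one step. They leave open whether the *fixed point* of a Transformer can be exact. We show that this is decided by the state passed between steps.

**Characterizing exact fixed points.** We reduce the question, for all depths and widths at once, to counting auxiliary variables in a polynomial system (Theorem 3.1). Each scratch number provides one quantity by which the model can multiply exactly.

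**Solving least squares exactly.** We construct a three-layer causal Transformer with $D$ scratch numbers that converges geometrically to the least squares solution, for arbitrary labels (Theorem 4.1). Its weights do not depend on the target precision.

**Proving that the state is optimal.** We prove matching lower bounds (Theorems 5.1 and 5.2). In particular, a loop that carries only the weight vector almost never has the solution of a noisy overdetermined problem as a stable fixed point.

| Target | Range | Transformer scratch | BaseConv scratch |
|---|---|---|---|
| Weights, noiseless labels | $N\ge D$ | $0$ | $0$ |
| Weights | $N>D$ | $\Theta(D)$ | $0$ |
| Weights | $N\ge 2D+2$ | $D$ | $0$ |
| One prediction | $N\ge 3D$ | $D$ | $0$ |
| Weights, algebraic scratch | $N\ge D^2+2D$ | $D(D+1)/2$ | $0$ |

## 2. Background

This section fixes the model and the notion of an exact solver. Appendix A discusses earlier work.

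### 2.1. Sequence model architectures

A *Transformer* consists of an affine embedding, residual layers of multi-head softmax attention and ReLU MLPs, and an affine readout. We use real arithmetic and no normalization layers. The sequence length is fixed, and the size and weights of the model may depend on it.

Our lower bounds allow any fixed attention masks and any affine placement of the input into tokens. Our constructions are causal and use one-hot positional encodings. They place the examples in tokens $1,\dots,N$, and the state and any query in separate channels of token $N+1$.

### 2.2. Least squares and iterated models

Let $X\in\mathbb R^{N\times D}$ have rank $D$ and rows $x_i^T$. For labels $y\in\mathbb R^N$ and a query $x_q\in\mathbb R^D$, write

$$\mathcal L(w)=\tfrac1{2N}\|Xw-y\|^2,\qquad w^*=(X^TX)^{-1}X^Ty,\qquad y_q^*=x_q^Tw^*.$$

More generally, we consider data $z\in\mathbb R^n$ and a target $\varphi(z)\in\mathbb R^d$ that is *algebraic*, meaning analytic and semialgebraic on an open set. A Transformer $T$ defines the loop

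$$\xi_{t+1}=\xi_t-T(z,\xi_t),\qquad \xi=(w,s)\in\mathbb R^d\times\mathbb R^k. \tag{1}$$

We call $w$ the answer and $s$ the *scratch*. The scheme of Anonymous (2024) is the case $k=0$.

A fixed point $\xi^*$ is *stable* if there are $C$ and $\rho<1$ with $\|\xi_t-\xi^*\|\le C\rho^t\|\xi_0-\xi^*\|$ for all $\xi_0$ near $\xi^*$. The constants may depend on $z$.

**Definition 2.1.** The *scratch complexity* $S(\varphi)$ is the least $k$ for which some Transformer has a stable fixed point with $w=\varphi(z)$ for every $z$ in a set of positive measure. We define $S_{\rm alg}(\varphi)$ likewise, but require these fixed points to be $(\varphi(z),\psi(z))$ on an open set, with $\psi$ algebraic.

Thus a loop with fewer than $S(\varphi)$ scratch numbers fails on almost every input.

## 3. Characterizing the fixed points of Transformers

A *$k$-system* for $\varphi$ is a list $P$ of $d+k$ real polynomials in $(z,w,\theta)$, where $\theta\in\mathbb R^k$, together with a common zero called the base point. We require that:

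- each polynomial has degree at most two in $(z,w)$ jointly, with no restriction on its degree in $\theta$;
- $\partial P/\partial(w,\theta)$ is invertible at the base point;
- every zero of $P$ near the base point satisfies $w=\varphi(z)$.

**Theorem 3.1.** *For every algebraic $\varphi$, the number $S(\varphi)$ is the least $k$ for which $\varphi$ has a $k$-system. The number $S_{\rm alg}(\varphi)$ is the least $k$ for which $\varphi$ has a $k$-system of total degree at most two.*

To see why a $k$-system suffices, let $\sigma$ be the logistic function. Attention can evaluate a quadratic $g$ inside a logit, and $\sigma(g)-\frac12$ vanishes exactly when $g$ does. Attention can also multiply a value by $\sigma(s_j)$, so storing the logit of $\theta_j$ makes multiplication by $\theta_j$ exact (Appendix B.2).

The converse says that depth, width and cancellations among exponentials never do better. We prove it in Appendix C using Ax's transcendence theorem.

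For example, products, quotients, square roots and square linear systems need no scratch, since each is defined by quadratic equations. A simple root of a polynomial of any degree needs at most one scratch number, through the system $\sum_i z_i\theta^i=0$, $w=\theta$.

## 4. Transformers can solve least squares exactly

### 4.1. Noiseless problems need no scratch

By Lemma B.1, two layers compute $T=\frac{\eta}{N}X^T\tanh(Xw-y)$. If $y=Xw^*$, this update vanishes at $w^*$ and has Jacobian $\eta X^TX/N$ there. Hence $w^*$ is stable for small $\eta>0$.

So on the noiseless prompts used by Anonymous (2024), inexact multiplication places no limit on the precision of an iterated Transformer. When $N>D$, these prompts form a set of measure zero.

### 4.2. Weight construction for arbitrary labels

The equations $X^T(X\theta-y)=0$, together with $w=\theta$ or $w=x_q^T\theta$, form a $D$-system. Hence $S(w^*)\le D$ and $S(y_q^*)\le D$. The following construction also converges globally. Define

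$$\omega(s)=2\sinh s,\qquad p(s)=\Big(1+\sum_{j=1}^D2\cosh s_j\Big)^{-1},$$

where scalar functions act entry-wise.

**Theorem 4.1.** *Let $N\ge2D$ and $0<\eta\le\frac12$. There is a three-layer causal attention-only Transformer of width $O(ND)$ whose loop is*

$$s\leftarrow s-\eta\tanh\big(p(s)\,\nabla\mathcal L(\omega(s))\big),\qquad w\leftarrow w-\eta\,p(s)\,(w-\omega(s)). \tag{2}$$

*Suppose $X$ has rank $D$ and $2\eta\|X^TX/N\|\le1$. For every $y$ and every initialization, the loop converges geometrically to a stable fixed point with $w=w^*$. The same holds for the target $y_q^*$, with $x_q^T\omega(s)$ replacing $\omega(s)$ in the second update.*

The proof is in Appendix B.3. It also shows that the loop is a contraction near its fixed point in a suitable norm. Small errors of size $\delta$ in each step therefore cause only $O(\delta)$ error there, with a constant depending on the instance.

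## 5. The construction has optimal state size

**Theorem 5.1.** *For all $N>D$, we have $S(w^*)\ge1$ and*

$$\min\Big\{D,\frac{N-3}2\Big\}\le S(w^*)\le D,\qquad \min\Big\{D,\frac{N-D-1}2\Big\}\le S(y_q^*)\le D.$$

*In particular, $S(w^*)=D$ for $N\ge2D+2$, and $S(y_q^*)=D$ for $N\ge3D$.*

Adding one equation to a square system thus raises the scratch complexity from $0$ to at least $(D-2)/2$. Since every positive value of $S$ occurs, each additional scratch number strictly enlarges the class of solvable problems.

BaseConv needs no scratch for either target, because it can evaluate any polynomial (Arora et al., 2023, Theorem H.21). It can use a small multiple of $\nabla\mathcal L$ for the weights, and of $\det(X^TX)(w-y_q^*)$ for the prediction.

The scratch in (2) converges to $\operatorname{arsinh}(w^*/2)$, a transcendental function of the data. Classical solvers store algebraic quantities, such as residuals, Gram matrices and triangular factors. For a Transformer, every such choice is more expensive on long prompts.

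**Theorem 5.2.** *For all $N>D$,*

$$\min\Big\{\frac{D(D+1)}2,\frac{N-D-1}2\Big\}\le S_{\rm alg}(w^*)\le\min\Big\{\frac{D(D+1)}2,\,N\Big\}.$$

*Moreover, $S_{\rm alg}(w^*)=\Theta(\min\{N,D^2\})$, and it equals $D(D+1)/2$ for $N\ge D^2+2D$.*

Both theorems are proved in Appendix D. At the problem size $N=20$, $D=5$ of Anonymous (2024), general labels require exactly five scratch numbers, and at least seven if these are algebraic.

## 6. Conclusion

We characterized the algebraic problems that an iterated softmax Transformer can solve exactly with a given amount of state. For least squares with enough examples, $D$ scratch numbers are necessary and sufficient, whatever the size of the model.

Our lower bounds rule out exact stable fixed points. They do not bound the error of an inexact loop, and they do not cover normalization layers. The exact value of $S(w^*)$ for $D<N\le2D+1$ remains open in general, as does the question of whether training can find a loop like (2).

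## A. Related work

**Transformers as numerical solvers.** Linear attention expresses gradient descent exactly (von Oswald et al., 2023). Softmax constructions typically approximate each step, with weights (Giannou et al., 2023) or width (Yan et al., 2026) growing with the required precision. The closest lower bounds are the one-layer multiplication results of Anonymous (2024) and Liu et al. (2025a). The $\Omega(D^2)$ bound in Theorem C.1 of the former concerns memory within a single pass over the data, whereas we leave each pass unrestricted. Dooley et al. (2026) prove limitations of deep real-valued Transformers on discrete tasks.

**Implicit models.** Bai et al. (2019) use fixed points as model outputs. Liu et al. (2025b) observe that a simple update can have a complicated fixed point, with division as an example, and characterize the fixed points of a nonparametric class of contractions. To our knowledge, the exact fixed points of finite softmax Transformers, and the state they require, have not been characterized.

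**Techniques.** The residual system in Appendix D.4 is the augmented system of Björck (1967). Writing weights as differences of exponentials goes back to Kivinen & Warmuth (1997). Anthony et al. (2017) count auxiliary variables in quadratic reformulations of Boolean optimization problems. Our comparison of Taylor coefficients is in the spirit of Strassen (1973) and Landsberg (1996).

## B. Transformer weight constructions

### B.1. Primitives

Call a channel *working* if it is zero on tokens $1,\dots,N$. Let $h$ list the working channels of the last token. Initially, $h$ contains the state, any query, and the constant $1$ supplied by the positional encoding.

**Lemma B.1.** *One causal attention layer can append all the data to $h$. Each further layer can append any finite collection of gates*

$$c(h)\,\frac{e^{g_0(h)}}{\sum_{l=0}^m e^{g_l(h)}},\qquad 1\le m\le N,$$

*where $c,g_1,\dots,g_m$ are affine and $g_0$ has degree at most two. In particular, it can append $c(h)\sigma(g_0(h))$.*

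*Proof.* Let $u_i$ be the data channels of token $i$, so that $u_{N+1}=0$. Give head $j$ the values $u_i$, the logit $\log2$ from the last token to token $j$, and all other logits zero. At the last token it returns $(u_j+\sum_iu_i)/(N+2)$. At earlier tokens all these heads agree. Therefore $(N+2)(\text{head}_j-\text{head}_{N+1})$ writes $u_j$ into working channels.

For a gate, write $g_0(h)=h^TMh$ and partition $\{1,\dots,N\}$ into nonempty sets $I_1,\dots,I_m$. Let the last token give itself the logit $h^TMh$, and give token $i\in I_l$ the logit $g_l(h)-\log|I_l|$. One bilinear form does this: it pairs the query's working channels with the key's working channels and with the key's first $N$ position indicators.

Use $c$ as the value map, viewed as a linear form in the working channels. The last token returns the gate. Earlier tokens see only zero values, so the output channel is again working. ∎

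### B.2. A $k$-system gives an exact solver

Translate $\theta$ so that its base value is $(\frac12,\dots,\frac12)$, and put $\theta=\sigma(s)$. With $\zeta=(1,z,w)$, write

$$P_i=\sum_a\zeta_a\Big(\sum_b\pi_{iab}(\theta)\,\zeta_b\Big)$$

for polynomials $\pi_{iab}$. Repeated gates $c\,\sigma(s_j)$ and linear combinations compute each inner sum. Then $P_i(z,w,\sigma(s))$ is quadratic in the stored numbers, so one more gate computes $\sigma(P_i)$.

Let $J$ be the Jacobian of $P(z,w,\sigma(s))$ in $(w,s)$ at the base point. It is invertible, and we set $T=4J^{-1}(\sigma(P)-\frac12)$. At the base point, $T=0$ and $\partial T/\partial\xi=I$.

By the implicit function theorem, every nearby $z$ has a nearby fixed point. It is a zero of $P$, so $w=\varphi(z)$. It is stable because $\|I-\partial T/\partial\xi\|<1$ there.

If $P$ has total degree at most two, take $s=\theta$ instead. The fixed point then solves a nondegenerate polynomial system, so it is algebraic. ∎

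### B.3. Proof of Theorem 4.1

The first layer gathers the data. The softmax of the $2D+1$ logits $0,\pm s_1,\dots,\pm s_D$ has weights $p$ and $pe^{\pm s_j}$, and any of these logits can serve as $g_0$. So the second layer can compute

$$py_i,\qquad pw_j,\qquad pe^{\pm s_j},\qquad pe^{\pm s_j}x_{ij}.$$

Linear combinations give $p(w-\omega)$ and $r_i=p(x_i^T\omega-y_i)$. Now $p\,\partial_j\mathcal L(\omega)=\frac1N\sum_ix_{ij}r_i$ is quadratic in the stored numbers. Since $\tanh g=2\sigma(2g)-1$, the third layer completes (2). In total we store $O(ND)$ numbers.

For convergence, let $H=X^TX/N$ and $g=\nabla\mathcal L(\omega)$. By the mean value theorem, one step sends $\omega_j$ to $\omega_j'=\omega_j-\gamma_jg_j$, where

$$\gamma_j=2\eta p\cosh(\tilde s_j)\,\frac{\tanh(pg_j)}{pg_j},\qquad|\tilde s_j-s_j|\le\eta.$$

The fraction is read as $1$ at zero. Since $2p\cosh s_j\le1$, we have $0<\gamma_j\le\eta e^\eta\le2\eta\le1/\|H\|$. Consequently

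$$\mathcal L(\omega')\le\mathcal L(\omega)-\sum_j\gamma_jg_j^2+\frac{\|H\|}2\sum_j\gamma_j^2g_j^2\le\mathcal L(\omega)-\frac12\sum_j\gamma_jg_j^2.$$

The iterates stay in a compact sublevel set, on which $p$ and all $\gamma_j$ are bounded away from zero. Since $\|g\|^2\ge2\lambda_{\min}(H)(\mathcal L(\omega)-\mathcal L(w^*))$, it follows that $\omega\to w^*$ geometrically. The recursion

$$w'-w^*=(1-\eta p)(w-w^*)+\eta p(\omega-w^*)$$

gives the same conclusion for $w$.

At the fixed point, the Jacobian of the loop is block triangular. Its diagonal blocks are $(1-\eta p)I$ and $I-\eta H\operatorname{diag}(2p\cosh s)$, whose eigenvalues lie in $[\frac12,1)$. The loop is therefore a local contraction in a suitable norm.

For the prediction, add the gates $pe^{\pm s_j}x_{q,j}$ and use the same argument. ∎

## C. Missing details from Section 3

We prove that an exact solver yields a $k$-system. We use two published results.

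**Theorem C.1** (Ax, 1971, Theorem 3). *Let $f_1,\dots,f_r$ be analytic functions on a ball in $\mathbb R^n$ that are linearly independent over $\mathbb Q$ modulo constants. Then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+\operatorname{rank}(\partial f/\partial z),$$

*where the rank is the generic rank.*

**Theorem C.2** (van den Dries & Miller, 1994). *The structure $\mathbb R_{\rm an,exp}$ is o-minimal and has analytic cell decomposition.*

Together with definable choice, Theorem C.2 implies that a definable set of pairs $(z,s)$ whose projection to $z$ has positive measure contains the graph of an analytic function on a ball.

**Step 1: choosing a branch of fixed points.** Near a stable fixed point we have

$$\|\xi-\xi^*\|\le C'\|T(z,\xi)\|. \tag{3}$$

Indeed, choose $t$ with $C\rho^t\le\frac12$. Then $\|\xi_0-\xi^*\|\le2\|\xi_0-\xi_t\|\le2\sum_{i<t}\|T(z,\xi_i)\|$. Each term is $O(\|T(z,\xi_0)\|)$ because $T$ is locally Lipschitz. We use stability only through (3).

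The set of pairs $(z,s)$ for which $(\varphi(z),s)$ is a fixed point satisfying (3) is definable. So there is an analytic branch $\chi^*(z)=(z,\varphi(z),\psi(z))$ of such points on a ball $U$. For $S_{\rm alg}$, we keep the given $\psi$. Write $\chi=(z,w,s)$.

Going through the network in order and shrinking $U$, we arrange that each ReLU input along $\chi^*$ is everywhere positive, everywhere negative, or identically zero. All intermediate values along $\chi^*$ are then analytic.

For each $j$, take a nonzero polynomial $\Phi_j(z,w_j)$ that vanishes on this branch and has least degree in $w_j$. Shrinking $U$ again, we may assume that $\partial\Phi_j/\partial w_j\ne0$ on the branch.

**Step 2: replacing exponentials by variables.** List the attention logits along $\chi^*$ as $\gamma_1,\gamma_2,\dots$ in order of evaluation. Greedily select a maximal subsequence $\gamma_{i_1},\dots,\gamma_{i_m}$ that is independent over $\mathbb Q$ modulo constants. For a suitable integer $\nu\ge1$, the functions $\beta_l=\gamma_{i_l}/\nu$ satisfy

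$$\gamma_i=c_i+\sum_{l:\,i_l\le i}a_{il}\beta_l,\qquad a_{il}\in\mathbb Z,\quad c_i\in\mathbb R.$$

Put $\tau_l^*=e^{\beta_l}$. Define a *formal run* of the network on variables $(\chi,\tau)$ by two replacements:

- each ReLU becomes the identity if its input is positive along $\chi^*$, and becomes zero otherwise;
- the exponential of logit $i$ becomes $e^{c_i}\prod_l\tau_l^{a_{il}}$.

The attention weights are now rational functions of $\tau$ alone, with denominators positive for $\tau>0$. By induction, hidden values have degree at most one in $\chi$, and the logits $g_i(\chi,\tau)$ have degree at most two. Their coefficients are rational functions of the same kind. The logit $g_{i_l}$ involves only $\chi$ and $\tau_1,\dots,\tau_{l-1}$.

Let $R(\chi,\tau)$ list the following quantities from the formal run:

- the outputs;
- the ReLU inputs that vanish identically along $\chi^*$;
- the differences $g_i-c_i-\sum_la_{il}g_{i_l}/\nu$.

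The formal and true runs agree on $(\chi^*,\tau^*)$, so $R(\chi^*,\tau^*)=0$.

**Step 3: finding $d+k$ independent equations.** Recursively define analytic functions $\hat\tau_l(\chi)=\exp(g_{i_l}(\chi,\hat\tau)/\nu)$. They satisfy $\hat\tau(\chi^*)=\tau^*$. Fix $z_0\in U$, and let $\Delta=\|R(\chi,\hat\tau(\chi))\|$.

For $\chi$ near $\chi^*(z_0)$, every true value differs from its formal value at $(\chi,\hat\tau(\chi))$ by $O(\Delta)$. This follows by induction along the computation:

- A ReLU whose input is nonzero at $\chi^*(z_0)$ acts by the same linear map in both runs.
- Any other ReLU has formal input $O(\Delta)$, and hence true output $O(\Delta)$.
- True logit $i$ equals $g_i+O(\Delta)=c_i+\sum_la_{il}\log\hat\tau_l+O(\Delta)$, so its exponential is within $O(\Delta)$ of its replacement.
- The remaining operations are the same in both runs and are locally Lipschitz.

In particular, $\|T(\chi)\|=O(\Delta)$. By (3), the analytic map $R(\chi,\hat\tau(\chi))$ has injective derivative in $\xi$ at $\chi^*(z_0)$.

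Select $d+k$ entries whose derivative is invertible, and clear their denominators. We obtain polynomials $P(\chi,\tau)$ of degree at most two in $\chi$ that vanish on $(\chi^*,\tau^*)$. By the chain rule, $\partial P/\partial(w,s,\tau)$ has rank $d+k$ at the point $p_0=(\chi^*(z_0),\tau^*(z_0))$.

**Step 4: these equations force the right answer.** Choose real numbers $b_1,\dots,b_n$ so that $\beta_1,\dots,\beta_m,b_1z_1,\dots,b_nz_n$ remain independent modulo constants. Each choice excludes only countably many values.

By Theorem C.1, these functions and their exponentials generate a field of transcendence degree at least $m+2n$. Each $\beta_l$ lies in $\mathbb C(\chi^*,\tau^*)$. Discarding the $n$ functions $e^{b_jz_j}$ therefore gives

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\chi^*,\tau^*)\ge n+m. \tag{4}$$

Let $V$ be the complex Zariski closure of the image of $(\chi^*,\tau^*)$. It is irreducible, because analytic functions on a ball form an integral domain. By (4), it has dimension at least $n+m$ at each of its points.

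Near $p_0$, the set $\{P=0\}$ is a complex manifold of dimension $n+m$ that contains $V$. The two sets therefore coincide near $p_0$. Each $\Phi_j$ vanishes on $V$, so every real zero of $P$ near $p_0$ satisfies $w=\varphi(z)$.

**Step 5: removing surplus variables.** The kernel of $\partial P/\partial(w,s,\tau)$ at $p_0$ has dimension $m$. Its vectors are tangent to $\{P=0\}$ with $z$ fixed, so by Step 4 they have zero $w$-component. Hence the $k+m$ columns belonging to $(s,\tau)$ have rank $k$.

Choose $k$ independent columns among them, call those variables $\theta$, and fix the others at their values at $p_0$. The columns for $(w,\theta)$ still span $\mathbb R^{d+k}$. The result is a $k$-system.

**The algebraic case.** If $\psi$ is algebraic, then $\mathbb C(\chi^*)$ has transcendence degree $n$. By (4), the $\tau_l^*$ are algebraically independent over this field. Write $P_i=\sum_\alpha\tau^\alpha P_{i\alpha}(\chi)$. Then each $P_{i\alpha}$ vanishes on $\chi^*$ and has degree at most two.

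The invertible derivative from Step 3 has rows in the span of the $\partial_\xi P_{i\alpha}$. So some $d+k$ of the $P_{i\alpha}$ have an invertible Jacobian in $(w,s)$. By the implicit function theorem, their only zeros near $\chi^*(z_0)$ are the points $\chi^*(z)$. They form a $k$-system of total degree at most two.

Together with Appendix B.2, this proves Theorem 3.1. ∎

## D. Missing details from Section 5

### D.1. A third-order obstruction

Write $F^{(j)}$ for the homogeneous part of degree $j$ in the Taylor expansion of $F$ at the base point.

**Lemma D.1.** *Suppose $\varphi$ has a $k$-system. Let $F(z,w)\in\mathbb R^d$ be analytic, vanish on the graph of $\varphi$, and have invertible $\partial F/\partial w$ at the base point. Then there is a subspace $K$ of codimension at most $k$ in $\ker F^{(1)}$ on which*

$$F^{(3)}=A\,F^{(2)}+A'Q. \tag{5}$$

*Here $Q$ is a vector of $k$ quadratic forms, and $A,A'$ are $d\times d$ and $d\times k$ matrices of linear forms. If the system has total degree at most two, we may take $K=\ker F^{(1)}$.*

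*Proof.* The entries of $P$ are part of an analytic coordinate system, and $F$ vanishes where they do. So $F=MP$ for an analytic matrix $M$. Fix $\theta$ at its base value, so that $P=P^{(1)}+P^{(2)}$.

The matrix $M^{(0)}$ has rank $d$. After an invertible linear recombination of $P$, we may assume $M^{(0)}=[I\ \ 0]$. Split $P=(P',P'')$ accordingly. Then $F^{(1)}=P'^{(1)}$, so $K=\ker P^{(1)}$ has the stated codimension.

On $K$, comparing degrees two and three gives $F^{(2)}=P'^{(2)}$ and $F^{(3)}=M^{(1)}P^{(2)}$. This is (5) with $Q=P''^{(2)}$.

If $P$ has total degree at most two, run the same argument without fixing $\theta$. Both $\ker P^{(1)}$ and $\ker F^{(1)}$ are graphs over the $z$-space, so forgetting $\theta$ identifies them. ∎

Differentiating (5) at $h\in K$ in a direction $v\in K$ gives

$$\partial_vF^{(3)}(h)=A(v)F^{(2)}(h)+A'(v)Q(h)+A(h)\,\partial_vF^{(2)}(h)+A'(h)\,\partial_vQ(h). \tag{6}$$

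For fixed $v$, the equation $\partial_vQ(h)=0$ imposes at most $k$ linear conditions on $h$. We combine this with an elementary fact: if a real quadratic form is definite on a subspace of dimension $r$, then every subspace on which it vanishes has codimension at least $r$.

**Normalizing the base point.** Assume $N>D$. The base point can be moved over an open set of data, so we may assume $Xw^*\ne y$ and $x_q\ne0$ there. Consider the changes of variables

$$X\mapsto OXG,\qquad y\mapsto cO(y-Xw_0),\qquad x_q\mapsto G^Tx_q,$$

where $O$ is orthogonal, $G$ is invertible, $c\ne0$, and $w_0$ is a constant vector. They send $w^*$ to $cG^{-1}(w^*-w_0)$ and $y_q^*$ to $c(y_q^*-x_q^Tw_0)$. These are invertible affine changes of $(z,w)$, and they preserve $k$-systems of both kinds. We may therefore take the base point to be

$$X=\begin{pmatrix}I_D\\0\end{pmatrix},\qquad y=e_{D+1},\qquad w^*=0,\qquad x_q=q_0\ne0.$$

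### D.2. Proof of Theorem 5.1 for the weights

The upper bounds of Theorem 5.1 were shown in Section 4.2. For the lower bound, take $F=X^T(Xw-y)$ and restrict to

$$X=\begin{pmatrix}I+E\\a^T\\B\end{pmatrix},\qquad y=\begin{pmatrix}u-a\\1\\0\end{pmatrix},\qquad w=u.$$

Here $u,a\in\mathbb R^D$, $E\in\mathbb R^{D\times D}$ and $B\in\mathbb R^{(N-D-1)\times D}$. Expanding gives

$$F^{(1)}=0,\qquad F^{(2)}=Eu+E^Ta,\qquad F^{(3)}=(E^TE+aa^T+B^TB)u. \tag{7}$$

If $k=0$, the choice $a=u=e_1$, $E=0$, $B=0$ contradicts (5). So $k\ge1$.

Now suppose $k<D$. The space $K$ meets the $(u,a)$-space in dimension greater than $D$. Hence it contains a vector $v=(u_0,a_0)$ with both parts nonzero. Since $A'(v)$ has fewer than $D$ columns, there is $\lambda\ne0$ with $\lambda^TA'(v)=0$.

Let $W$ be the space of vectors $h=(E,B)$, with $u=a=0$, that satisfy $Eu_0+E^Ta_0=0$. Both $F^{(2)}$ and $\partial_vF^{(2)}$ vanish on $W$. Multiplying (6) by $\lambda^T$ shows that

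$$\Psi(h)=\langle E\lambda,Eu_0\rangle+\langle B\lambda,Bu_0\rangle$$

vanishes on $W\cap K\cap\{\partial_vQ=0\}$. This subspace has codimension at most $2k$ in $W$.

Next we find a subspace on which $\Psi$ is definite. If $\lambda$ is parallel to $u_0$, rescale it to equal $u_0$. In either case there is $\mu$ with $\mu^Tu_0=\mu^T\lambda=1$. Choose $\alpha$ with $\alpha^Ta_0=1$. For $f\in\mathbb R^D$ and $b\in\mathbb R^{N-D-1}$, set

$$f'=f+(a_0^Tf)\mu,\qquad E=f\mu^T-\alpha f'^T,\qquad B=b\mu^T.$$

Impose the two linear conditions $f'^Tu_0=f'^T\lambda=0$. Then $Eu_0=E\lambda=f$ and $E^Ta_0=-f$. So $h\in W$ and $\Psi(h)=\|f\|^2+\|b\|^2$.

These vectors form a subspace of dimension at least $(D-2)+(N-D-1)=N-3$. Therefore $2k\ge N-3$. This is incompatible with $k<D$ when $N\ge2D+2$. ∎

### D.3. Proof of Theorem 5.1 for the prediction

Take $F=y_q^*-w$ and restrict to

$$X=\begin{pmatrix}I\\0\\B\end{pmatrix},\qquad y=\begin{pmatrix}u\\1\\b\end{pmatrix},\qquad x_q=q_0+q,\qquad w=q_0^Tu.$$

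Here $w^*=(I+B^TB)^{-1}(u+B^Tb)$, so

$$F^{(1)}=0,\qquad F^{(2)}=q^Tu+\langle Bq_0,b\rangle,\qquad F^{(3)}=\langle Bq,b\rangle-\langle Bq_0,Bu\rangle.$$

Suppose $k<D$. The requirements $v\in K$, $A(v)=0$ and $A'(v)=0$ impose at most $2k+1<2D$ linear conditions on the $(u,q)$-space. Choose a nonzero solution $v=(u_1,q_1)$.

On the $(B,b)$-space we have $\partial_vF^{(2)}=0$. By (6), the form

$$\langle Bq_1,b\rangle-\langle Bq_0,Bu_1\rangle$$

vanishes on a subspace of codimension at most $2k$ in that space. This form is a sum of $N-D-1$ copies of one nonzero quadratic form, with one copy for each row of $(B,b)$. It is therefore definite on a subspace of dimension $N-D-1$.

Hence $2k\ge N-D-1$. This is incompatible with $k<D$ when $N\ge3D$. ∎

### D.4. Proof of Theorem 5.2

For the upper bounds, use either of the systems

$$\{\theta=Xw-y,\ \ X^T\theta=0\}\qquad\text{or}\qquad\{\Theta=X^TX,\ \ \Theta w=X^Ty\},$$

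where $\theta\in\mathbb R^N$ and $\Theta$ is symmetric. Both have total degree two, and both Jacobians are invertible when $X$ has rank $D$.

For the lower bound, use (7) with $K=\ker F^{(1)}$, and suppose $k<D(D+1)/2$. For $u\in\mathbb R^D$, write $A'(u)$ for the value of $A'$ at $u$ with $E=0$, $a=0$ and $B=0$. The linear map

$$Z\mapsto\sum_{j,l}Z_{jl}\,e_j^TA'(e_l)\in\mathbb R^k$$

has a nonzero symmetric matrix $Z$ in its kernel. Write $Z=\sum_{i=1}^r\epsilon_iu_iu_i^T$, with signs $\epsilon_i$ and linearly independent vectors $u_i$. Then $\sum_i\epsilon_iu_i^TA'(u_i)=0$.

On the $B$-space, $F^{(2)}$ and every $\partial_{u_i}F^{(2)}$ vanish. Apply (6) with $v=u_i$, multiply by $\epsilon_iu_i^T$, and sum:

$$\sum_i\epsilon_i\|Bu_i\|^2=\sum_i\epsilon_iu_i^TA'(B)\,\partial_{u_i}Q(B).$$

The right side vanishes on a subspace of codimension at most $kr$. At least $r/2$ of the signs agree, so the left side is definite on a subspace of dimension at least $(N-D-1)r/2$. Hence $2k\ge N-D-1$. This is incompatible with $k<D(D+1)/2$ when $N\ge D^2+2D$.

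It remains to check the order of growth. If $N\ge2D+2$, then $(N-D-1)/2\ge N/4$. If $D<N\le2D+1$, then Theorem 5.1 gives

$$S_{\rm alg}(w^*)\ge S(w^*)\ge\max\{1,(N-3)/2\}\ge N/5.$$

In both cases, $S_{\rm alg}(w^*)=\Theta(\min\{N,D^2\})$. ∎
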